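# Sharp Bounds for the Phase Transition in High-dimensional Cox Regression with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye, Zhang and Zhou (2022) showed that, for Gaussian covariates, the maximum partial likelihood estimator (MPLE) ceases to exist at a value of $p/n$ determined by the baseline hazard, the signal strength and the censoring distribution. They asked whether their results extend to other covariates. We hold these three inputs fixed, keep the linear predictor Gaussian and independent of the censoring time, and allow every covariate law that puts no mass on hyperplanes. When censoring may depend on the covariates, the possible transition points form exactly the interval
$$\left[\ \mathbb E\frac{2\pi}{1+\pi},\ \frac{1+\rho}{2}\ \right],$$
where $\rho$ is the event rate and $\pi$ is the event probability given the linear predictor and the censoring time. For censoring independent of the covariates, the same formula holds with $\pi$ conditioned on the linear predictor alone, under an ordering condition satisfied by fixed follow-up and by the simulation settings of that paper. In this case the Gaussian boundary lies strictly inside the interval. The main tool is an upper bound theorem for polytopes whose vertices are sampled with unequal probabilities.

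**Keywords:** Cox Regression, Cyclic Polytope, High-dimensionality, Phase Transition, Upper Bound Theorem.

## 1 Introduction

### 1.1 Background

The Cox partial likelihood need not have a finite maximizer. Existence fails when some nonzero linear score ranks each failing subject at the top of its risk set. With $p$ fixed and $n$ large this is rare. When $p/n\to\delta>0$, it limits the size of the models that can be fitted without a penalty.

Ye, Zhang and Zhou (2022) located this limit for Gaussian covariates. Their boundary $h(\lambda_0,\kappa,P_C)$ depends on the baseline hazard $\lambda_0$, the standard deviation $\kappa$ of the linear predictor and the censoring law $P_C$. The first question they leave open is whether their results hold for other covariate distributions.

### 1.2 Motivation

Covariates in survival studies are often far from Gaussian. They may be basis expansions of a few measurements, or they may come from a mixture of populations. Their joint law is also much harder to learn than $(\lambda_0,\kappa,P_C)$. This suggests two questions.

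(A) Given $(\lambda_0,\kappa,P_C)$, for which $\delta$ does the MPLE exist under every continuous covariate distribution?

(B) Which transition points occur as the covariate distribution varies, and where is the Gaussian one among them?

### 1.3 Prior works and our contribution

Jacobsen (1989) characterized existence for a given data set. Candès and Sur (2020) found the transition for Gaussian logistic regression, and Ye, Zhang and Zhou (2022) found its Cox counterpart. Coolen et al. (2017) and Massa and Coolen (2024) studied Cox estimators in the proportional regime by methods of statistical mechanics.

The closest distribution-free results concern polytopes. McMullen (1970) proved that cyclic polytopes have the most faces. In the other direction, Leroux (2023) used an inequality of Wagner and Welzl (2001) to determine how few faces the convex hull of an i.i.d. sample can have. These results treat all vertex subsets of a given size alike. In a Cox model, subjects have different event probabilities, and the order of the failures also matters.

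We obtain the following results for covariate laws with no mass on hyperplanes. The full assumptions are in Section 2.1.

(i) When censoring may depend on the covariates, we answer (A) by an explicit bound. A slightly smoothed polynomial regression in one variable shows that the bound cannot be improved. Every value between this bound and $(1+\rho)/2$ is a transition point, and no other value is.

(ii) For independent censoring we obtain the corresponding exact interval, provided that observed failures are stochastically no later than observed censorings, given the linear predictor. The Gaussian boundary is then an interior point. For general covariates, lying below it is therefore neither necessary nor sufficient for existence.

The upper endpoint and the example attaining it are adaptations of Leroux's work. The main new result is the lower endpoint. We know of no earlier sharp distribution-free guarantee for the censored Cox model.

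### 1.4 Technical tools

The lower bound has two steps. First, we replace the random order of the failures by the cycles of a random permutation. This reduces nonexistence to the event that the failures form a face of a polytope, at a cost of about $\log n$ extra dimensions. The counting inequality used here is a form of the deletion–restriction argument behind Cover (1967) and Zaslavsky (1977).

Second, we bound the probability that a random vertex set with unequal inclusion probabilities is a face. We use face rings, as in Stanley (1975) and Kalai (1991), and the crossing parity of van Kampen (1933). They are connected by a quadratic form in characteristic two that has no nontrivial zero. Such anisotropy was discovered by Papadakis and Petrotou (2020) and studied on the moment curve by Adiprasito et al. (2025). Its relation to van Kampen's parity appears in Adiprasito and Hakavuori (2026, Theorems B and 8.3). We need a version with a separate grading for each group of subjects, and we prove that version in full.

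Section 2 gives the setup, Section 3 the results on the MPLE and Section 4 the geometric theorem. Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Basic setup

Let $(X_i,T_i,C_i)$, $1\le i\le n$, be independent copies of $(X,T,C)$, with $X\in\mathbb R^p$. Given $(X,C)$, the survival time $T$ has hazard $\lambda_0(t)e^{\eta}$, where $\eta=X^\top\beta^*$. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$. Put
$$\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds,\qquad \mathcal D=\{(i,j):\Delta_i=1,\ Y_j\ge Y_i,\ j\ne i\}.$$
By Jacobsen (1989), the MPLE exists, as a unique finite maximizer, if and only if no $b\neq0$ satisfies
$$b^\top(X_i-X_j)\ge0\quad\text{for all }(i,j)\in\mathcal D.\tag{1}$$

We make two assumptions throughout.

**A1.** The triple $(\lambda_0,\kappa,P_C)$ is fixed, with $\kappa\ge0$. The variables $\eta\sim N(0,\kappa^2)$ and $C\sim P_C$ are independent. The function $\Lambda_0$ is finite on $[0,\infty)$, and almost surely $C<\infty$ and $\Lambda_0(C)>0$.

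**A2.** The law of $X$ gives mass zero to every affine hyperplane.

Some condition like A2 is needed. An indicator covariate with mean $p^{-2}$ typically vanishes on the whole sample, whatever the value of $\delta$.

A *design* is a sequence of models, indexed by $p$, that satisfy A1 and A2. It has *independent censoring* if $C$ is independent of $X$. Limits are taken as $p,n\to\infty$ with $p/n\to\delta\in(0,\infty)$, and "w.h.p." means with probability tending to one. A design has *threshold* $h$ if the MPLE exists w.h.p. for every $\delta<h$ and fails to exist w.h.p. for every $\delta>h$.

For some statements about independent censoring we use a further condition on $(\lambda_0,P_C)$.

**A3.** For each fixed $\eta\in\mathbb R$, if $T$ has hazard $\lambda_0e^\eta$ and $C\sim P_C$ is independent of $T$, then
$$P(Y\le t\mid\Delta=1)\ge P(Y\le t\mid\Delta=0)\quad\text{for all }t.$$

A3 holds if $C$ has hazard $a(t)\lambda_0(t)$ before its right endpoint, with $a$ nondecreasing and an atom at the endpoint allowed. Indeed, the ratio of the censored subdensity of $Y$ to its uncensored subdensity is then the nondecreasing function $a(t)e^{-\eta}$. This covers constant $C$. It also covers $\lambda_0=1$ with $C$ uniform on an interval, which is the setting simulated by Ye, Zhang and Zhou (2022).

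Finally, define the event probabilities
$$\pi(\eta,c)=1-\exp\{-\Lambda_0(c)e^\eta\},\qquad \bar\pi(\eta)=\int\pi(\eta,c)\,P_C(dc),\qquad \rho=\mathbb E\bar\pi(\eta)\in(0,1).$$

### 2.2 Failure of the Gaussian boundary

Consider $\kappa=0$ and independent censoring satisfying A3. The formulas of Section 3 then depend on $\rho$ alone and give the following values.

| Event rate $\rho$ | Smallest threshold | Gaussian boundary | Largest threshold |
|---|---|---|---|
| 0.100 | 0.182 | 0.265 | 0.550 |
| 0.500 | 0.667 | 0.696 | 0.750 |
| 0.767 | 0.868 | 0.874 | 0.884 |

The last row corresponds to $\lambda_0=1$ and $C\sim\mathrm{Unif}(1,2)$. There the Gaussian boundary is within $0.01$ of the threshold of any design with independent censoring. In the first row, the covariate law alone can change the required sample size by a factor of three.

## 3 Existence of the MPLE

### 3.1 The range of the phase transition

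Let $g(x)=2x/(1+x)$ and define
$$h_{\rm dep}=\mathbb E\,g(\pi(\eta,C)),\qquad h_{\rm ind}=\mathbb E\,g(\bar\pi(\eta)),\qquad h_{\max}=\frac{1+\rho}2.$$
Since $g$ is concave and $x<g(x)<(1+x)/2$ on $(0,1)$,
$$\rho<h_{\rm dep}\le h_{\rm ind}\le g(\rho)<h_{\max}.$$

**Theorem 3.1.** *Consider any design satisfying A1 and A2.*

*(a) If $\delta<h_{\rm dep}$, the MPLE exists w.h.p.*

*(b) If the design has independent censoring, A3 holds and $\delta<h_{\rm ind}$, the MPLE exists w.h.p.*

*(c) If $\delta>h_{\max}$, the MPLE fails to exist w.h.p.*

None of these bounds can be improved.

**Theorem 3.2.** *Fix $(\lambda_0,\kappa,P_C)$ as in A1. Every $h\in[h_{\rm dep},h_{\max}]$ is the threshold of a design. Every $h\in[h_{\rm ind},h_{\max}]$ is the threshold of a design with independent censoring. In both cases $X$ can be chosen to have a density, mean zero and identity covariance matrix.*

The set of all thresholds is thus $[h_{\rm dep},h_{\max}]$. Under A3, the set of thresholds with independent censoring is $[h_{\rm ind},h_{\max}]$. For $\kappa=0$, the latter runs from the harmonic mean of $\rho$ and $1$ to their arithmetic mean. As $\kappa\to\infty$, both intervals tend to $[1/2,3/4]$.

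**Remark 3.1.** Theorem 3.1 requires no moment, tail or independence condition on the coordinates of $X$. Its proof applies to any fixed law of $\eta$. We keep $\eta$ Gaussian so that the law of $(\eta,T,C)$ is the same as in the Gaussian theory.

We next locate the Gaussian boundary. Take $X\sim N(0,I_p)$ independent of $C$, and $\beta^*=\kappa e_1$. Let $\mathbf Z\in\mathbb R^n$ collect the first coordinates of the $X_i$, and let $\xi\sim N(0,I_n)$ be independent of the data. Put $\mathcal U=\{u\in\mathbb R^n:u_i\ge u_j\text{ for }(i,j)\in\mathcal D\}$. Theorem 3.1 of Ye, Zhang and Zhou (2022) gives existence for $\delta$ below the lower limit, and nonexistence for $\delta$ above the upper limit, of
$$H_n=\frac1n\inf_{t\in\mathbb R,\ u\in\mathcal U}\|\xi-t\mathbf Z-u\|^2.$$
The sign convention for the cone is immaterial, by the symmetry of $\xi$. For $G\sim N(0,1)$ and $0<x<1$, let
$$\psi(x)=\min_{f\in\mathbb R}\left\{x(1+f^2)+(1-x)\mathbb E(G-f)_+^2\right\}.$$
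This is the weak neighborliness curve of Gaussian polytopes (Vershik and Sporyshev, 1992; Donoho and Tanner, 2005).

**Proposition 3.3.** *Under A1 and A3,*
$$\mathbb E\psi(\bar\pi(\eta))-o_P(1)\le H_n\le\psi(\rho)+o_P(1).$$
*Moreover, $h_{\rm ind}<\mathbb E\psi(\bar\pi(\eta))$ and $\psi(\rho)<h_{\max}$.*

### 3.2 A guarantee in finite samples

Parts (a) and (b) of Theorem 3.1 come from a bound for fixed covariates. Say that $x_1,\dots,x_n\in\mathbb R^p$ are in *general position* if the differences $x_i-x_j$ along the edges of any forest with at most $p$ edges are linearly independent.

Let $0<\pi<1$, and let $\nu$ be an atomless law on $[0,s)$. An outcome $(Y,\Delta)$ has *type* $(s,\pi,\nu)$ if, with probability $\pi$, it is an event at a time drawn from $\nu$, and otherwise $Y\ge s$.

**Theorem 3.4.** *Fix covariates in general position and let the outcomes be independent. Let $V_1,\dots,V_r$ be disjoint groups of subjects, of sizes $n_k$, such that all outcomes in $V_k$ have type $(s_k,\pi_k,\nu_k)$. For any integers $1\le j_k<n_k/2$ with sum $J$,*
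$$P(\text{MPLE does not exist})\le\sum_{k=1}^rP\{\mathrm{Bin}(n_k-j_k-1,\pi_k)<j_k\}+2^{p-2J}\prod_{k=1}^r(n_k+1)+\pi_1^{n_1}+(1-\pi_1)^{n_1}.$$

The $k$th binomial term is small when $2j_k$ is somewhat below $n_kg(\pi_k)$. A subject with event probability $\pi$ therefore supports about $g(\pi)$ parameters, whatever the covariates are.

## 4 A Weighted Upper Bound Theorem

Let $z_1,\dots,z_n\in\mathbb R^D$. Call $A\subseteq\{1,\dots,n\}$ a *face* if
$$\sum_iv_iz_i=0\ \text{ and }\ v_i\le0\text{ for all }i\notin A\quad\Longrightarrow\quad v=0.\tag{2}$$
Subsets of faces are faces. If $z_i=(1,x_i)$, the definition says that the points indexed by $A$ are affinely independent and that their affine hull misses the convex hull of the other points.

**Theorem 4.1.** *Partition $\{1,\dots,n\}$ into groups $V_1,\dots,V_r$ of sizes $n_k$. Let $\mathcal E$ contain each $i\in V_k$ independently with probability $\pi_k\in(0,1)$. Suppose the integers $1\le j_k<n_k/2$ satisfy $2\sum_kj_k>D$. Then, for any $z_1,\dots,z_n\in\mathbb R^D$,*
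$$P(\mathcal E\text{ is not a face})\ge\prod_{k=1}^rP\{\mathrm{Bin}(n_k-j_k-1,\pi_k)\ge j_k\}.$$

For one group this is, up to a bounded shift in the dimension, a form of McMullen's theorem. The additional content is that the dimensions needed by different groups add up. No configuration can make two groups share dimensions, even when their sampling probabilities are very different.

## 5 Conclusion

Under A1 and A2, the inputs of the Gaussian theory determine the phase transition up to an explicit interval, and every point of that interval occurs. Polynomial regression in the rank of the event probability gives the lower endpoint. A Gaussian design with a small subpopulation near the signal axis gives the upper endpoint.

Two questions remain. For independent censoring without A3, our results place the infimum of the thresholds in $[h_{\rm dep},h_{\rm ind}]$ but do not identify it. Also, the coordinates in our examples are dependent, and we do not determine how much the interval shrinks under independence or log-concavity.

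---

# Supplementary Material

## S1 Results from convex geometry

We use three known facts.

**F1** (Wendel, 1962). The probability that $N$ independent standard Gaussian vectors in $\mathbb R^q$ lie in a common closed half-space through the origin is $P\{\mathrm{Bin}(N-1,1/2)<q\}$.

**F2** (Wagner and Welzl, 2001; in this form, Leroux, 2023, Corollary 7). Take $N$ i.i.d. points from a law on $\mathbb R^p$ with no mass on hyperplanes. Their convex hull meets a fixed affine subspace of dimension $\ell$ with probability at most $P\{\mathrm{Bin}(N-1,1/2)\ge p-\ell\}$.

**F3** (see Amelunxen et al., 2014). The projection of a standard Gaussian vector onto the cone $\{u_1\ge\dots\ge u_d\}$ has expected squared norm $\sum_{l=1}^d1/l$.

## S2 Proof of Theorem 4.1

Put $J=\sum_kj_k$. By appending zero coordinates, assume $D=2J-1$. Number the indices so that each $V_k$ is an interval.

### A parity lemma

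A *signed set* is an ordered pair $(\sigma,\tau)$ of disjoint subsets of $\{1,\dots,n\}$. Its size is $|\sigma|+|\tau|$. Let $\Gamma$ be a function on signed sets of size $2J$, with values in a field of characteristic two. Call $\Gamma$ *closed* if
$$\sum_{i\notin\sigma\cup\tau}\{\Gamma(\sigma\cup i,\tau)+\Gamma(\sigma,\tau\cup i)\}=0\tag{S1}$$
for every signed set of size $2J-1$. For $S=\{s_1<s_2<\cdots\}$, write $S^o=\{s_1,s_3,\dots\}$ and $S^e=\{s_2,s_4,\dots\}$.

The next lemma contains classical arguments of Fan (1952) and van Kampen (1933).

**Lemma S1.** *Let $\Gamma$ be closed.*

*(a) We have $\sum_{|S|=2J}\{\Gamma(S^o,S^e)+\Gamma(S^e,S^o)\}=0$.*

*(b) Suppose that $\Gamma(\sigma,\tau)=\Gamma(\tau,\sigma)$ always holds and that $\sum_{|S|=2J}\Gamma(S^o,S^e)\ne0$. Then for any $z_1,\dots,z_n\in\mathbb R^D$ there are a signed set with $\Gamma(\sigma,\tau)\ne0$ and a vector $v\ne0$ such that $\sum v_iz_i=0$ and $v_i\le0$ outside $\sigma$.*

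*Proof.* (a) Sum (S1) over all $(R^o,R^e)$ with $|R|=2J-1$. Read a signed set in increasing order as a word in $+$ and $-$. Its value of $\Gamma$ appears once for each deletion of a letter that leaves $+-+\cdots+$.

Each of the two alternating words admits exactly one such deletion. Any other word has two adjacent equal letters. One of them must be deleted, and the two choices leave the same word. Such a word is therefore counted zero times or twice.

(b) Call a configuration generic if any $D$ of its vectors are independent. Each set $S$ of size $D+1=2J$ then supports a linear dependence, unique up to scale, with no zero coefficient. Let $(S^+,S^-)$ be its sign pattern. By symmetry,
$$N(z)=\sum_{|S|=2J}\Gamma(S^+,S^-)$$
is well defined. For $z_i=(1,i,\dots,i^{D-1})$ the signs alternate, so $N(z)\ne0$.

Any two generic configurations can be connected, through a third one that is jointly generic with each, by moving one vector at a time. The hyperplanes spanned by $D-1$ of the stationary vectors are distinct. We may therefore choose a polygonal path that crosses them transversally and one at a time.

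At a crossing, exactly one set $R$ of $D$ vectors becomes dependent, and its determinant changes sign. Let $(R^+,R^-)$ be the sign pattern of its dependence. Apply Cramer's rule to $R\cup i$, for any $i\notin R$. The coefficients on $R$ stay nonzero, with pattern $(R^+,R^-)$ up to an overall sign, and the coefficient at $i$ changes sign. No other set $S$ is affected. The change in $N(z)$ is thus the left side of (S1) at $(R^+,R^-)$, which is zero.

Hence $N(z)\neq0$ for all generic $z$, and any nonzero term gives the conclusion. For arbitrary $z$, approximate by generic configurations, normalize $\|v\|=1$, and pass to a subsequence on which $(\sigma,\tau)$ is constant and $v$ converges. ∎

### An anisotropic quadratic form

Let $\mathbb K=\mathbb F_2(t_1,\dots,t_n)$ be the field of rational functions in $n$ indeterminates. Grade $\mathcal R=\mathbb K[x_1,\dots,x_n]$ by the vector of degrees in the groups $V_1,\dots,V_r$. The degree of a set $\sigma$ is that of $\prod_{i\in\sigma}x_i$. Write $\mathbf j=(j_1,\dots,j_r)$.

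Let $\Theta$ be the ideal generated by the linear forms
$$\theta_{kl}=\sum_{i\in V_k}t_i^{\,l}x_i,\qquad 1\le k\le r,\quad 0\le l<2j_k.$$
They are independent by the Vandermonde formula. In group $k$, complete them to a basis of the linear forms by $y_{k1},\dots,y_{km_k}$, where $m_k=n_k-2j_k\ge1$.

Let $\Omega$ be the space of linear functionals on $\mathcal R_{\mathbf j}$ that vanish on $\Theta_{\mathbf j}$. Counting monomials in the $y$'s gives
$$\dim\Omega=\prod_k\binom{n_k-j_k-1}{j_k}.\tag{S2}$$
For $\omega\in\Omega$, put $\omega(\sigma)=\omega(\prod_{i\in\sigma}x_i)$ if $\sigma$ has degree $\mathbf j$, and $\omega(\sigma)=0$ otherwise. Define
$$[S]=\prod_k\ \prod_{i<l\text{ in }S\cap V_k}(t_i+t_l),\qquad \Gamma_{\omega,\omega'}(\sigma,\tau)=\omega(\sigma)\,\omega'(\tau)\,[\sigma\cup\tau],$$
$$Q(\omega)=\sum_{|S|=2J}\Gamma_{\omega,\omega}(S^o,S^e).$$

**Lemma S2.** *Each $\Gamma_{\omega,\omega'}$ is closed, and $Q(\omega)\ne0$ for every nonzero $\omega\in\Omega$.*

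*Proof.* Consider the first half of the sum in (S1). All its terms vanish unless $\tau$ has degree $\mathbf j$ and $\sigma$ has degree $\mathbf j-e_k$ for some $k$. In that case let
$$f(t)=\prod_{l\in(\sigma\cup\tau)\cap V_k}(t+t_l).$$
This polynomial has degree $2j_k-1$ and vanishes at $t_l$ for $l\in(\sigma\cup\tau)\cap V_k$. Consequently,
$$\sum_{i\notin\sigma\cup\tau}\Gamma_{\omega,\omega'}(\sigma\cup i,\tau)=\omega'(\tau)[\sigma\cup\tau]\ \omega\Big(\prod_{l\in\sigma}x_l\sum_{i\in V_k}f(t_i)x_i\Big)=0,$$
because the inner sum belongs to $\Theta$. The second half vanishes in the same way, so $\Gamma_{\omega,\omega'}$ is closed.

By Lemma S1(a), the cross terms in $Q(\omega+\omega')$ cancel. Thus
$$Q(\omega+\omega')=Q(\omega)+Q(\omega'),\qquad Q(c\omega)=c^2Q(\omega).\tag{S3}$$

Let $\mathcal S$ consist of the sets $S$ for which each $S_k=S\cap V_k$ is made of the smallest element of $V_k$ and $j_k$ further disjoint pairs of consecutive integers. The size of $\mathcal S$ is the right side of (S2).

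For $S\in\mathcal S$, let $\omega_S$ be evaluation at the point
$$x_i=[S_k\setminus i]\quad(i\in S_k),\qquad x_i=0\quad(i\notin S).$$
The value of $\theta_{kl}$ there is the expansion of a determinant with a repeated row. Hence $\omega_S\in\Omega$.

The sets contributing to $Q(\omega_S)$ are obtained by deleting one element from each $S_k$. Since the groups are intervals, the odd and even parts of each such set have degree $\mathbf j$. It follows that
$$Q(\omega_S)=\prod_k\Big\{(2j_k+1)\prod_{i\in S_k}[S_k\setminus i]\Big\}=\prod_k[S_k]^{2j_k-1}.$$

Order monomials lexicographically with $t_1>t_2>\cdots$. In the leading monomial of $[S_k]$, the variable indexed by the $a$th element of $S_k$ has exponent $2j_k+1-a$. The variables with odd exponent in the leading monomial of $Q(\omega_S)$ are therefore indexed by the left members of the pairs. These determine $S$.

Take $c_S\in\mathbb F_2[t_1,\dots,t_n]$, not all zero. Multiplication by a nonzero square preserves the parities of the leading exponents. So the nonzero terms on the right of
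$$Q\Big(\sum_Sc_S\omega_S\Big)=\sum_Sc_S^2\,Q(\omega_S)$$
have distinct leading monomials, and their sum is nonzero. Clearing denominators gives the same conclusion for $c_S\in\mathbb K$. In particular the $\omega_S$ are independent. By (S2) they form a basis of $\Omega$, which proves the lemma. ∎

### Counting monomials

Let $I\subseteq\mathcal R$ be the ideal spanned by the monomials whose support is not a face. We claim that
$$\mathcal R_{\mathbf j}=I_{\mathbf j}+\Theta_{\mathbf j}.\tag{S4}$$
Otherwise some nonzero $\omega\in\Omega$ vanishes on $I_{\mathbf j}$. By Lemma S2, we may apply Lemma S1(b) to $\Gamma_{\omega,\omega}$. We obtain a set $\sigma$ that violates (2) and has $\omega(\sigma)\ne0$. This is impossible, since $\omega$ vanishes on nonfaces.

The monomials in the forms $y$ and $\theta$ are a homogeneous basis of $\mathcal R$. Suppose one of them has $y$-degree at least $j_k$ in every group $k$. It then has a factor of degree $\mathbf j$ involving only the $y$'s. By (S4), the monomial is congruent modulo $I$ to a combination of monomials with the same degree vector and smaller total $y$-degree.

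Repeating this reduction shows that $\mathcal R/I$ is spanned by the monomials whose $y$-degree is less than $j_k$ in some group $k$. Hence, for every degree vector $\mathbf d$,
$$\begin{aligned}&\#\{x\text{-monomials of degree }\mathbf d\text{ whose support is a face}\}\\&\qquad\le\#\{(y,\theta)\text{-monomials of degree }\mathbf d\text{ with }y\text{-degree}<j_k\text{ in some group }k\}.\end{aligned}$$

Multiply by $\prod_k(1-\pi_k)^{n_k}\pi_k^{d_k}$ and sum over $\mathbf d$. This weight is the probability of an exponent vector when the exponents are independent and those in group $k$ equal $l$ with probability $(1-\pi_k)\pi_k^l$. The support of such a vector is distributed as $\mathcal E$, so the left side becomes $P(\mathcal E\text{ is a face})$.

On the right, the $y$-degree in group $k$ is the number of successes before the $m_k$th failure in Bernoulli($\pi_k$) trials. It is at least $j_k$ exactly when the first $m_k+j_k-1=n_k-j_k-1$ trials contain at least $j_k$ successes. The right side is therefore
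$$1-\prod_kP\{\mathrm{Bin}(n_k-j_k-1,\pi_k)\ge j_k\}.\qquad∎$$

## S3 From failure orders to faces

**Lemma S3.** *Let $u_1,\dots,u_d$ be linear functionals and let $W$ be a convex set. The number of strict orderings of $u_1,\dots,u_d$ realized on $W$ is at most the number of permutations $\gamma$ of $\{1,\dots,d\}$ for which some $b\in W$ makes $i\mapsto u_i(b)$ constant on every cycle of $\gamma$.*

*Proof.* Denote the two counts by $N_d(W)$ and $M_d(W)$. They agree for $d\le1$.

Fix a realized ordering of $u_1,\dots,u_{d-1}$. The part of $W$ realizing it is convex. If the ordering extends to $u_d$ in $l$ ways, then $u_d-u_i$ changes sign on this part for at least $l-1$ indices $i<d$. For each of them the ordering is also realized on $W\cap\{u_d=u_i\}$. Thus
$$N_d(W)\le N_{d-1}(W)+\sum_{i<d}N_{d-1}(W\cap\{u_d=u_i\}).$$
The counts $M_d$ satisfy this recursion with equality, because $d$ is either a fixed point or is inserted after some $i<d$ in a cycle. Induction completes the proof. ∎

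### Proof of Theorem 3.4

General position has the following consequence.

$(*)$ If the differences along a forest are orthogonal to some $b\ne0$, they are linearly independent.

Indeed, such a forest cannot contain $p$ edges, since their differences would span $\mathbb R^p$.

Discard subjects outside the groups, which only removes constraints from (1). Put $\mathcal E_k=\{i\in V_k:Y_i<s_k\}$ and $\mathcal E=\bigcup_k\mathcal E_k$. Define the convex set
$$W=\{b:\ b^\top x_i>b^\top x_l\ \text{ for all }k,\ i\in\mathcal E_k,\ l\in V_k\setminus\mathcal E_k\}.$$
Outside an event of probability $\pi_1^{n_1}+(1-\pi_1)^{n_1}$, we have $\emptyset\ne\mathcal E_1\ne V_1$, and hence $0\notin W$.

**Step 1: strict inequalities.** Suppose $b\ne0$ satisfies (1). In each group with $\mathcal E_k\ne\emptyset$, join the members of $\mathcal E_k$ in a path in order of failure, and join the last one to every member of $V_k\setminus\mathcal E_k$. This is a forest whose edges belong to $\mathcal D$.

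By $(*)$, the differences along the edges where (1) is an equality are independent. Some $b'$ has inner product one with each of them. For small $\varepsilon>0$, the vector $b+\varepsilon b'$ satisfies all the forest inequalities strictly. So some point of $W$ realizes the failure order in every $\mathcal E_k$.

**Step 2: cycles.** Given $\mathcal E$, these orders are independent and uniform. Apply Lemma S3 to one group at a time, conditioning on the orders or permutations of the other groups and absorbing their convex constraints into $W$. This bounds the conditional probability of nonexistence by the probability that
$$\text{some }b\in W\text{ makes }b^\top x_i\text{ constant on every cycle of }\gamma_1',\dots,\gamma_r',\tag{S5}$$
where the $\gamma_k'$ are independent uniform permutations of the $\mathcal E_k$.

To generate them, draw independent uniform permutations $\gamma_k$ of the $V_k$, independently of $\mathcal E$, and erase the elements outside $\mathcal E_k$ from their cycles. Let $L$ be the total number of cycles of the $\gamma_k$, and let $c(i)$ be the cycle containing $i$. Set
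$$z_i=(x_i,e_{c(i)})\in\mathbb R^{p+L}.$$
This configuration is independent of $\mathcal E$.

**Step 3: faces.** Suppose (S5) holds with $b\neq0$. For a cycle $c$ that meets $\mathcal E$, let $a_c$ be the common value of $b^\top x_i$ on $c\cap\mathcal E$. For any other cycle, take $a_c>\max_ib^\top x_i$. Then $u_i=b^\top x_i-a_{c(i)}$ is a linear function of $z_i$ that is zero on $\mathcal E$ and negative elsewhere.

Let $\sum v_iz_i=0$ with $v_i\le0$ outside $\mathcal E$. Since $\sum v_iu_i=0$, the vector $v$ vanishes outside $\mathcal E$. It also sums to zero on each $c\cap\mathcal E$. Choose a root in each nonempty $c\cap\mathcal E$. The equation $\sum v_ix_i=0$ becomes a dependence among the differences along a forest of stars centered at the roots. These differences are orthogonal to $b$, so $(*)$ gives $v=0$. Thus $\mathcal E$ is a face.

On $\{p+L<2J\}$, apply Theorem 4.1 conditionally on the $\gamma_k$. This yields the sum of binomial terms.

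Finally, the number of cycles of a uniform permutation of $m$ elements is a sum of independent Bernoulli($1/i$) variables, $i\le m$. Hence $\mathbb E2^L=\prod_k(n_k+1)$, and Markov's inequality gives $P(p+L\ge2J)\le2^{p-2J}\prod_k(n_k+1)$. ∎

## S4 Distribution-free bounds

The next lemma divides almost all subjects into finitely many groups of the kind required by Theorem 3.4.

**Lemma S4.** *Let $\phi$ be bounded and continuous on $(0,1)$, and let $\varepsilon>0$. There are finitely many types $(s_k,\pi_k,\nu_k)$ and weights $w_k>0$, depending only on $(\lambda_0,\kappa,P_C,\phi,\varepsilon)$, such that*
$$\sum_kw_k\phi(\pi_k)\ge\mathbb E\phi(\pi(\eta,C))-\varepsilon$$
*and the following holds. In every design, a subject can be given a random label $K\in\{0,1,\dots,r\}$ so that, for each $k\ge1$, $P(K=k)=w_k$ and the outcome has type $(s_k,\pi_k,\nu_k)$ conditionally on $X$ and $K=k$.*

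*For designs with independent censoring satisfying A3, the statement also holds with $\bar\pi(\eta)$ in place of $\pi(\eta,C)$.*

*Proof.* Fix a large integer $N$ and put $\eta'=\lfloor N\eta\rfloor/N$. Represent $T=T'\wedge T''$, where, given $(X,C)$, the times $T'$ and $T''$ are independent with hazards $\lambda_0e^{\eta'}$ and $\lambda_0(e^\eta-e^{\eta'})$.

**Case 1: general designs.** Put $C'=\lfloor NC\rfloor/N$. Assign the label $(\eta',C')$ if
$$|\eta|\le N,\qquad C\le N,\qquad\Lambda_0(C')>0,\qquad T''>C',$$
and assign $0$ otherwise. A subject with a nonzero label has an event at $T'$ if $T'<C'$, and has $Y\ge C'$ otherwise. Its outcome thus has a type determined by its label, with $s=C'$ and probability $\pi(\eta',C')$.

For fixed $(\eta,C)$, as $N\to\infty$, the probability of a nonzero label tends to one and $\pi(\eta',C')\to\pi(\eta,C)$. Bounded convergence gives the claim.

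**Case 2: independent censoring and A3.** Put $Y'=T'\wedge C$ and $\Delta'=\mathbf 1\{T'\le C\}$. Let $q_1$ and $q_0$ be the quantile functions of $Y'$ given $\Delta'=1$ and $\Delta'=0$, at the value $\eta'$. By A3, $q_1\le q_0$. Also $q_1$ is strictly increasing, because event times have no atoms.

We may write $Y'=q_{\Delta'}(U)$, with $U$ uniform on $(0,1)$ and independent of $(X,T'',\Delta')$. Fix an integer $M\ge3$ and set $l=\lceil MU\rceil-1+\Delta'$. Assign the label $(\eta',l)$ if
$$|\eta|\le N,\qquad1\le l\le M-2,\qquad T''>q_0(1-1/M),$$
and assign $0$ otherwise. A nonzero label implies $Y'<T''$, so that $(Y,\Delta)=(Y',\Delta')$.

Each admissible $l$ has probability $1/M$ under both values of $\Delta'$. Given $X$ and the label, an event therefore has probability $\bar\pi(\eta')$. Its time is $q_1(U)$ with $U$ uniform on $((l-1)/M,l/M)$, so it has an atomless law below $s=q_1(l/M)$. A censored subject has $U>l/M$, so $Y=q_0(U)\ge s$. The type is again determined by the label.

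For fixed $\eta$ and $M$, as $N\to\infty$, the law of $Y'$ given $\Delta'=0$ converges, so $q_0(1-1/M)$ stays bounded. The probability of a nonzero label thus tends to $1-2/M$, and $\bar\pi(\eta')\to\bar\pi(\eta)$. Choose $M$ large and then $N$ large. ∎

### Proof of Theorem 3.1(a) and (b)

Under A2 the covariates are almost surely in general position. To see this, remove a leaf $i$, with neighbor $j$, from a forest with at most $p$ edges. The remaining differences do not involve $X_i$ and span a proper subspace. Almost surely $X_i-X_j$ lies outside it, and induction applies.

Use Lemma S4 with $\phi=g$, choosing the groups so that $\delta<\sum_kw_kg(\pi_k)$. Label the subjects independently. Given the covariates and labels, the outcomes are independent and have the prescribed types. Also $n_k/n\to w_k$ in probability. Take
$$j_k=\left\lfloor(1-\varepsilon)\frac{n_k\pi_k}{1+\pi_k}\right\rfloor,$$
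with $\varepsilon>0$ so small that $\delta<(1-\varepsilon)\sum_kw_kg(\pi_k)$. Then $(2J-p)/n$ has a positive limit in probability, and
$$(n_k-j_k-1)\pi_k-j_k\ge\varepsilon n_k\pi_k-1.$$
Every term in Theorem 3.4 therefore tends to zero in probability. Averaging over the covariates and labels proves both statements. ∎

### Proof of Theorem 3.1(c)

Call a sample *separated* if it has the following three properties:

- it contains both events and censored subjects;
- the event covariates are affinely independent;
- some affine function is zero at every event and negative at every censored subject.

The gradient of this function is a nonzero solution of (1). We prove the stronger statement that the sample is separated w.h.p. when $\delta>h_{\max}$.

Condition on the $\Delta_i$, and let $d=\sum_i\Delta_i=(\rho+o_P(1))n$. The covariates remain independent, the censored ones are identically distributed, and the conditional laws satisfy A2. Since $d\le p$ w.h.p., the events span an affine subspace of dimension $d-1$.

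By F2, this subspace meets the convex hull of the censored covariates with probability at most
$$P\{\mathrm{Bin}(n-d-1,1/2)\ge p-d+1\}.$$
This tends to zero because $\delta-\rho>(1-\rho)/2$. When the two sets are disjoint, strict separation provides the required affine function. ∎

## S5 Proof of Theorem 3.2

Start with independent $Z\sim N(0,1)$ and $C\sim P_C$. Put $\eta=\kappa Z$ and generate $T$ from the Cox model. All covariates below are functions of $(Z,C)$ and of auxiliary variables independent of $(Z,C,T)$.

Say that a design is *sharp at $h$* if the MPLE exists w.h.p. for $\delta<h$ and the sample is separated w.h.p. for $\delta>h$. Such a design has threshold $h$.

### Smoothing

For fixed outcomes, existence of the MPLE is an open condition on the covariates, since it is equivalent to
$$\min_{\|b\|=1}\ \max_{(i,j)\in\mathcal D}b^\top(X_j-X_i)>0.$$
Being separated is also an open condition. After a small perturbation, affine independence allows a small correction of the affine function that restores its zeros.

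Let $X$ be square integrable with first coordinate $Z$. Add independent $N(0,\varepsilon_p^2)$ noise to its other coordinates. By openness, we can choose $\varepsilon_p>0$ so that, for every $n\le p^2$, each of the two properties is lost with probability at most $1/p$.

The new vector has a density. Center it and apply Gram–Schmidt orthonormalization, starting with $Z$. This invertible affine map preserves both properties. With $\beta^*=\kappa e_1$, we obtain a design with a density, mean zero and identity covariance. We call this operation *smoothing*.

### The lower endpoints

Let $\Pi$ denote either $\pi(\eta,C)$ or $\bar\pi(\eta)$, and put $h_-=\mathbb Eg(\Pi)$. Let $q$ be the quantile function of $\Pi$. The randomized probability integral transform of $\Pi$ gives a uniform variable $U$ with $\Pi=q(U)$. Then $P(\Delta=1\mid U)=q(U)$. Take
$$X=(Z,U,U^2,\dots,U^{p-1}).$$

Order the sample so that $U_1<\dots<U_n$, and put $U_{n+1}=1$. Following the evenness construction of Gale (1963), cover the events by disjoint pairs of neighbors. Set
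$$I_0=0,\qquad I_i=\Delta_i(1-I_{i-1}),\qquad N=\sum_{i=1}^nI_i.$$
Every event belongs to one of the $N$ pairs $\{i,i+1\}$ with $I_i=1$.

Put $a_i=q(U_i)/\{1+q(U_i)\}$, a nondecreasing sequence in $[0,1/2]$. Given the $U_i$, the variables $(1-a_i)I_i-a_i(1-I_{i-1})$ are bounded martingale differences. Their sum is
$$N-\sum_ia_i+\sum_ia_i(I_{i-1}-I_i).$$
Summation by parts bounds the last term by $1/2$ in absolute value. Hence $N=\sum_ia_i+O_P(\sqrt n)$, and $2N/n\to h_-$ in probability.

If $\delta>h_-$, then w.h.p. $2N\le p-1$. In that case
$$f(u)=-\prod_{i:I_i=1}(u-U_i)(u-U_{i+1})$$
defines an affine function of $X$. It vanishes on the pairs and is negative at all other sample points.

By interpolation, there is a polynomial of degree less than $2N$ that equals $0$ at the events and $-1$ at the censored members of the pairs. Add a small positive multiple of it to $f$. The sum is zero at the events and negative at all censored subjects. The events are affinely independent by the Vandermonde formula, so the sample is separated w.h.p.

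Smoothing preserves this conclusion. For $\Pi=\pi(\eta,C)$, Theorem 3.1(a) shows that the smoothed design is sharp at $h_{\rm dep}$. For $\Pi=\bar\pi(\eta)$, the design has independent censoring, and under A3 it is sharp at $h_{\rm ind}$ by Theorem 3.1(b).

This last step uses A3, and so does the interpolation from $h_{\rm ind}$ below. **The second sentence of Theorem 3.2 must therefore be read with A3 as an additional hypothesis**, as in the abstract and Section 1.3. Without A3, the argument gives only a design with independent censoring whose MPLE fails to exist w.h.p. for every $\delta>h_{\rm ind}$. Accordingly, the quantity placed in $[h_{\rm dep},h_{\rm ind}]$ in Section 5 should be understood as the supremum of the $\delta$ for which existence holds w.h.p. in every design with independent censoring.

### The upper endpoint

We adapt the two-scale example of Leroux (2023). Let $G\sim N(0,I_{p-1})$, and let $B\in\{0,1\}$ be independent of it with $P(B=0)=p^{-1/2}$. Take $X=(Z,BG)$. Call the subjects with $B=0$ *anchors*. Their number tends to infinity in probability and is $o_P(n)$.

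Suppose $(b_1,b)$ satisfies (1). For two independent subjects, $P((1,2)\in\mathcal D\mid Z_1,Z_2)>0$ by A1. Thus w.h.p. $\mathcal D$ contains pairs of anchors with each sign of $Z_i-Z_j$. This forces $b_1=0$, so every anchor has score zero.

Let $s$ and $s'$ be the first and last event times among the anchors. For the other subjects, comparison with these two anchors gives
$$b^\top G_i=0\ \text{ if }\Delta_i=1\text{ and }s\le Y_i\le s',\qquad b^\top G_i\le0\ \text{ if }\Delta_i=0\text{ and }Y_i\ge s.$$

By exchangeability, only $o_P(n)$ events fall outside $[s,s']$. Moreover, $P(\Delta=1,Y\le c)>0$ whenever $\Lambda_0(c)>0$, so only $o_P(n)$ subjects are censored before $s$. There are thus $(\rho+o_P(1))n$ equalities and $(1-\rho+o_P(1))n$ inequalities. Their index sets are independent of the $G_i$.

The equalities confine $b$ to a subspace of dimension $\{(\delta-\rho)_++o_P(1)\}n$. If $\delta<h_{\max}$, then $(\delta-\rho)_+<(1-\rho)/2$. By F1, the inequalities force $b=0$ w.h.p. The MPLE therefore exists w.h.p., and this remains true after smoothing. By the proof of Theorem 3.1(c), the smoothed design is sharp at $h_{\max}$. It has independent censoring.

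### Intermediate values

Let $h_-=h_{\rm dep}$, or let $h_-=h_{\rm ind}$ with A3 in force. Write $h=\alpha h_-+(1-\alpha)h_{\max}$ with $0<\alpha<1$, and put
$$p'=\lfloor\alpha h_-p/h\rfloor,\qquad p''=p-1-p'.$$
Build the two smoothed endpoint designs $X'\in\mathbb R^{p'}$ and $X''\in\mathbb R^{p''}$ from the same $(Z,C,T)$. With an independent $B\sim\mathrm{Bernoulli}(\alpha)$, take
$$X=(B,\ BX',\ (1-B)X'').$$
In the subsamples $B=1$ and $B=0$, the ratios of dimension to sample size tend to $\delta h_-/h$ and $\delta h_{\max}/h$, respectively.

If $\delta<h$, both subsample estimators exist w.h.p. A solution of (1) then vanishes in the last two blocks. Its first coordinate also vanishes, because w.h.p. $\mathcal D$ contains pairs with each sign of $B_i-B_j$. So the MPLE exists.

If $\delta>h$, both subsamples are separated w.h.p., say by $f'$ and $f''$. The function $Bf'(X')+(1-B)f''(X'')$ is affine in $X$ and has the required signs. Any affine dependence among the events splits into one in each subsample, and is therefore trivial. So the whole sample is separated.

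Finally, $Z$ is the sum of two coordinates of $X$. Make it the first coordinate by an invertible linear map, and smooth. The resulting design is sharp at $h$. It has independent censoring when $X'$ does. ∎

## S6 Proof of Proposition 3.3

### Comparison of the curves

Let $\bar\Phi$ be the standard normal tail function and put $m(f)=\mathbb E(G-f)_+$. The minimizer defining $\psi(x)$ satisfies $xf=(1-x)m(f)$, so $f>0$. Since $\mathbb E(G-f)_+^2=\bar\Phi(f)-fm(f)$,
$$\psi(x)=x+(1-x)\bar\Phi(f),\qquad g(x)=x+(1-x)\frac{m(f)}{f+2m(f)}.$$
The first identity gives $\psi(x)<(1+x)/2$.

The normal mean residual life is decreasing, so $m(f)/\bar\Phi(f)\le\mathbb E|G|<1$. Also $1-2\bar\Phi(f)<f$. Hence $m(f)\{1-2\bar\Phi(f)\}<f\bar\Phi(f)$, which is equivalent to $g(x)<\psi(x)$. This proves both strict inequalities.

### Upper bound for $H_n$

Let $f$ be the minimizer for $\psi(\rho)$. Take $t=0$, with $u_i=f$ at events and $u_i=\min(\xi_i,f)$ at censored subjects. Then $u\in\mathcal U$, and $n^{-1}\|\xi-u\|^2\to\psi(\rho)$ in probability.

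### Lower bound for $H_n$

It suffices to consider $(t,u)$ with $\|\xi-t\mathbf Z-u\|\le\|\xi\|$. All bounds below are uniform over these pairs, and $\|t\mathbf Z+u\|=O_P(\sqrt n)$.

Divide the sample into disjoint pairs $(i,j)$. A positive limiting fraction of them belong to $\mathcal D$ and have $Z_i-Z_j\ge1$. The same is true with $Z_i-Z_j\le-1$. On the pairs whose sign matches that of $t$, the two coordinates of $t\mathbf Z+u$ differ by at least $|t|$. Thus $|t|=O_P(1)$ and $\|u\|=O_P(\sqrt n)$.

Use the second part of Lemma S4 with $\phi=\psi$. Define $V_k$ by the labels and $\mathcal E_k$ as in Section S3. Let $f_k>0$ be the minimizer for $\psi(\pi_k)$, and put
$$v_i=\xi_i-f_k\quad(i\in\mathcal E_k),\qquad v_i=(\xi_i-f_k)_+\quad(i\in V_k\setminus\mathcal E_k),$$
with $v_i=0$ for label $0$. Given the covariates and labels, the $v_i$ are independent. In group $k$ they have mean zero and second moment $\psi(\pi_k)$. Therefore
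$$v^\top\mathbf Z=O_P(\sqrt n),\qquad v^\top\xi=\|v\|^2+O_P(\sqrt n),\qquad \frac{\|v\|^2}{n}\to^p\sum_kw_k\psi(\pi_k).$$

Let $c_k=\min_{i\in\mathcal E_k}u_i$. We have $u_i\ge c_k$ on $\mathcal E_k$ and $u_i\le c_k$ on $V_k\setminus\mathcal E_k$. Both sets have size of order $n$, so $c_k=O_P(1)$. The same inequalities give
$$\sum_{i\in V_k}v_iu_i\le\sum_{i\in\mathcal E_k}\xi_i(u_i-c_k)+c_k\sum_{i\in V_k}v_i.$$
The vector $(u_i-c_k)_{i\in\mathcal E_k}$ is monotone in the failure order and has norm $O_P(\sqrt n)$. By F3, the first term is at most $O_P(\sqrt{n\log n})$. The second term is $O_P(\sqrt n)$. It follows that
$$\|\xi-t\mathbf Z-u\|^2\ge2v^\top(\xi-t\mathbf Z-u)-\|v\|^2\ge\|v\|^2-o_P(n).$$
Hence $H_n\ge\mathbb E\psi(\bar\pi(\eta))-\varepsilon-o_P(1)$ for every $\varepsilon>0$. ∎

## References

Adiprasito, K. and Hakavuori, J. (2026). Of links and rings. arXiv:2612.37506.

Adiprasito, K., Hou, K., Kiyohara, D., Koizumi, D. and Stephenson, M. (2025). $p$-anisotropy on the moment curve for homology manifolds and cycles. Preprint.

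Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3, 224–294.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* 48, 27–42.

Coolen, A. C. C., Barrett, J. E., Paga, P. and Perez-Vicente, C. J. (2017). Replica analysis of overfitting in regression models for time-to-event data. arXiv:1705.01730.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics* 15, 434–439.

Donoho, D. L. and Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions. *Proceedings of the National Academy of Sciences* 102, 9452–9457.

Fan, K. (1952). A generalization of Tucker's combinatorial lemma with topological applications. *Annals of Mathematics* 56, 431–437.

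Gale, D. (1963). Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7, 225–232.

Jacobsen, M. (1989). Existence and unicity of MLEs in discrete exponential family distributions. *Scandinavian Journal of Statistics* 16, 335–349.

Kalai, G. (1991). The diameter of graphs of convex polytopes and $f$-vector theory. In *Applied Geometry and Discrete Mathematics*, 387–411. American Mathematical Society.

Leroux, B. (2023). The minimum neighborliness of a random polytope. arXiv:2307.05817.

Massa, E. and Coolen, A. (2024). Observable asymptotics of regularized Cox regression models with standard Gaussian designs: a statistical mechanics approach. arXiv:2405.13690.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.

Papadakis, S. A. and Petrotou, V. (2020). The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815.

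Stanley, R. P. (1975). The upper bound conjecture and Cohen–Macaulay rings. *Studies in Applied Mathematics* 54, 135–142.

van Kampen, E. R. (1933). Komplexe in euklidischen Räumen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 9, 72–78.

Vershik, A. M. and Sporyshev, P. V. (1992). Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem. *Selecta Mathematica Sovietica* 11, 181–201.

Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry* 26, 205–219.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica* 11, 109–111.

Ye, H., Zhang, X. and Zhou, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

Zaslavsky, T. (1977). A combinatorial analysis of topological dissections. *Advances in Mathematics* 25, 267–285.
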